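# THE SHARP REMAINDER IN THE LARGE DEVIATIONS ESTIMATES FOR CONSTRAINED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

For the projected algorithm $X_{n+1}=\Pi_G(X_n+\varepsilon b(X_n,\xi_n))$, Kushner and Dupuis showed that the escape time from a neighborhood $D$ of a stable point satisfies $\log E\tau=S_D/\varepsilon+o(1/\varepsilon)$. We show that the remainder cannot be improved to $o(\varepsilon^{-1/2})$ in either direction. For a projected stochastic gradient method with a quadratic objective and a second order cone constraint, it equals $(\kappa+o(1))\varepsilon^{-1/2}$ with an explicit $\kappa>0$. The same expansion occurs with a $C^1$ constraint. With another $C^1$ constraint and a piecewise linear drift, the remainder is negative and of order $\varepsilon^{-1/2}$. Conversely, for i.i.d. or finite state Markov noise and bounded Lipschitz $b$, the remainder is $O(\varepsilon^{-1/2})$ on every compact convex $G$, provided that $b$ is strongly dissipative and $S_D$ is Lipschitz under perturbations of $D$. The corresponding bound on a fixed time interval needs neither proviso, and is also sharp.

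*AMS Subject Classification.* Primary 62L20; Secondary 60F10.

*Key words:* projected algorithms, large deviations, escape times, remainder estimates.

## 1. Introduction.

Consider the recursion
$$X_{n+1}=\Pi_G\big(X_n+\varepsilon b(X_n,\xi_n)\big),\tag{1.1}$$
where $\Pi_G$ is the Euclidean projection onto a compact convex set $G\subset\mathbb R^d$. Kushner and Dupuis (1986) found an action functional $S_G$ for (1.1), and showed that the escape time from a neighborhood $D$ of a stable point obeys
$$\log E\tau_D=S_D/\varepsilon+o(1/\varepsilon).\tag{1.2}$$
See also Dupuis and Kushner (1987), Dupuis (1987) and, for unconstrained gradient methods, Azizian et al. (2025). These results concern the leading exponential order. We ask how large the remainder in (1.2) can be.

Work on unconstrained diffusions suggests that it should be small. In the Eyring–Kramers formula it is $O(|\log\varepsilon|)$; see Le Peutrec, Michel and Nectoux (2025). The same is true of the fixed time analog, because vanishing viscosity for smooth uniformly convex Hamiltonians converges at the rate $\varepsilon|\log\varepsilon|$ rather than at the classical rate $\sqrt\varepsilon$ (Chaintron and Daudin, 2025; Cirant and Goffi, 2025). Chaintron and Daudin ask what happens when there is a boundary. For Neumann conditions on convex domains, Goffi (2025) proves the rate $\sqrt\varepsilon$, with one-sided improvements for quadratic Hamiltonians. Brownian motion forced along a smooth curved wall has a boundary layer of width $\varepsilon^{2/3}$ in our scaling (Ferrari and Spohn, 2005; Smith and Meerson, 2019), which would suggest a remainder of order $\varepsilon^{-1/3}$.

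For (1.1) we find that the order $\varepsilon^{-1/2}$ occurs, with both signs, even for non-degenerate additive i.i.d. noise and strongly contracting dynamics. Thus $e^{S_D/\varepsilon}$ can either underestimate or overestimate the mean escape time by a factor $e^{c/\sqrt\varepsilon}$. Under the assumptions below, nothing worse can happen.

Section 2 lists the assumptions and Section 3 states the results. The general bounds are proved in Section 4. Section 5 reduces the examples to two lemmas, which are proved in Sections 6 and 7.

## 2. Assumptions.

Throughout, $\varepsilon$ is small, and $c,C$ are positive constants that do not depend on it. Let $\{\mathcal F_n\}$ be a filtration for which $\xi_n$ is $\mathcal F_{n+1}$-measurable, and write $E_n=E[\,\cdot\mid\mathcal F_n]$.

**(A1)** $|b|\le K$, and $b(\cdot,\xi)$ is $K$-Lipschitz on $G$.

**(A2)** There are a function $H(\alpha,x)$, whose gradient $H_\alpha$ is locally Lipschitz in $(\alpha,x)$, and $\mathcal F_n$-measurable random functions $\chi_n(\alpha,x)$, such that
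$$E_n\exp[\alpha\cdot b(x,\xi_n)+\chi_{n+1}(\alpha,x)]=\exp[H(\alpha,x)+\chi_n(\alpha,x)].$$
On bounded subsets of $\mathbb R^d\times G$ the $\chi_n$ are bounded and Lipschitz, with deterministic constants independent of $n$.

Given (A1), condition (A2) holds in the following cases.

* For i.i.d. noise, take $\chi_n=0$.
* For an irreducible finite state chain, $e^H$ is the Perron root of the matrix $e^{\alpha\cdot b(x,i)}P(i,j)$, and $e^{\chi_n}$ is its normalized right eigenvector evaluated at $\xi_n$.
* Let $\xi_n=\sum_{k\ge0}g_k\psi_{n-k}$, with $\psi_k$ bounded and i.i.d. and $\sum k|g_k|<\infty$. If $b=b_0(x)+B(x)\xi$ with $b_0,B$ Lipschitz, take $\chi_n=\alpha\cdot B(x)\sum_{k\ge1}(\sum_{i\ge k}g_i)\psi_{n-k}$.

Iterating (A2) gives $H(\alpha,x)=\lim n^{-1}\log E\exp\sum_{j<n}\alpha\cdot b(x,\xi_j)$. Hence $H$ is convex in $\alpha$, $|H_\alpha|\le K$, and $|H(\alpha,x)-H(\alpha,x')|\le K|\alpha||x-x'|$. Put
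$$\bar b(x)=H_\alpha(0,x),\qquad L(v,x)=\sup_\alpha[\alpha\cdot v-H(\alpha,x)].$$
Then $L\ge0$, $L(\bar b(x),x)=0$, and $L(v,x)=\infty$ for $|v|>K$.

Let $\mathcal N_G(x)$ be the outward normal cone. Call $(\phi,v)$ *admissible* if $\phi$ is an absolutely continuous path in $G$, $v$ is measurable, $|v|\le K$, and $v-\dot\phi\in\mathcal N_G(\phi)$ a.e. Its *cost* is $\int L(v,\phi)\,dt$. Since $\dot\phi\perp\mathcal N_G(\phi)$ a.e., $\dot\phi$ is the projection of $v$ onto the tangent cone, and both $|\dot\phi|$ and $|v-\dot\phi|$ are at most $K$. The action $S_G(T,\phi)$ of Kushner and Dupuis is therefore the infimum over $v$ of the cost on $[0,T]$.

For escape times we need two more conditions.

**(A3)** For some $\mu>0$ and all $x,x',\xi$, we have $(x-x')\cdot(b(x,\xi)-b(x',\xi))\le-\mu|x-x'|^2$.

There is then a unique $\Theta\in G$ with $\bar b(\Theta)\in\mathcal N_G(\Theta)$. Let $V(x)$ be the infimum of the actions of paths from $\Theta$ to $x$. For a relatively open set $D\ni\Theta$, put $S_D=\inf_{G\setminus D}V$.

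**(A4)** $S_D<\infty$, and there is $\lambda>0$ such that, for all $x\in G$ and all small $t>0$,
$$V(x)+\lambda\,d(x,G\setminus D)\ge S_D,\qquad \inf\{V(x'):d(x',D)\ge t\}\le S_D+\lambda t.$$

This is a quantitative form of the continuity condition of Kushner and Dupuis. If $D_t=\{x:d(x,D)<t\}$, then (A4) holds for $D_t$ wherever the monotone function $t\mapsto S_{D_t}$ has a finite derivative. It thus holds for almost every $t>0$ with $S_{D_t}<\infty$.

## 3. Main results.

Let $x^\varepsilon(\cdot)$ be the polygonal path with $x^\varepsilon(n\varepsilon)=X_n$, and let $\tau_D=\inf\{t:x^\varepsilon(t)\notin D\}$. For a functional $F$ on $C([0,T];G)$, define the remainders
$$\mathcal R_\varepsilon(F)=\log Ee^{-F(x^\varepsilon)/\varepsilon}+\frac1\varepsilon\inf_{\phi(0)=X_0}[S_G(T,\phi)+F(\phi)],\qquad \mathcal R_\varepsilon(D)=\log E\tau_D-\frac{S_D}\varepsilon .$$
In the first, $X_0$ is any point of $G$. In the second, $X_0=\Theta$.

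**THEOREM 1.** *Assume (A1) and (A2). If $T$ is fixed and $F$ is Lipschitz in the sup norm, then $|\mathcal R_\varepsilon(F)|\le C\varepsilon^{-1/2}$, uniformly in $X_0$.*

**THEOREM 2.** *Assume (A1)–(A4). Then $|\mathcal R_\varepsilon(D)|\le C\varepsilon^{-1/2}$.*

Our main results show that these bounds cannot be improved.

**The examples.** Write $x=(s,y)\in\mathbb R^4$ with $y=(r,z,h)$, and let $e_3=(0,0,1)$. The noise vectors $\xi_n=(\xi^s_n,\xi^y_n)$, with $\xi^y=(\xi^r,\xi^z,\xi^h)$, are i.i.d., and their four coordinates are independent symmetric signs. Set
$$\Sigma=\{(p,q):q^2/2\le p\le1/2\},\qquad \mathcal K_\omega=\{y:\ pr+qz+h+\omega(p,q)\ge0\text{ for all }(p,q)\in\Sigma\}.$$
In each example,
$$G=\{x\in\mathbb R\times\mathcal K:|x|\le10\},\qquad b=(b^s,\ -y/2-20e_3+\xi^y),\qquad D=\{x\in G:Y(x)<c_0\},$$
where $c_0=\log\cosh1$ and the remaining data are as follows.

| Example | $\mathcal K$ | $b^s$ | $Y$ |
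|---|---|---|---|
| I | $\{z^2\le2rh,\ r\ge0,\ h\ge0\}$ | $-s+\xi^s+\xi^r$ | $s-r$ |
| II | $\mathcal K_\omega$ with $\omega=p^6+q^6$ | $-s+\xi^s+\xi^r$ | $s-r$ |
| III | $\mathcal K_\omega$ with $\omega=24p^2+q^4$ | $-s-r_++\xi^s-\xi^r$ | $s+r$ |

Examples I and II are projected stochastic gradient methods for $s^2/2+|y|^2/4+20h$. The cone in I is isometric to the cone of positive semidefinite $2\times2$ matrices. In II and III, $\mathcal K$ is the epigraph of $-\min_\Sigma(pr+qz+\omega)$. This is a $C^1$ function of $(r,z)$, because $\omega$ is strictly convex.

All three examples have non-degenerate noise and satisfy (A1)–(A3), with $\mu=1/6$ and $\Theta=0$. Lemma 4 below verifies (A4). They therefore also satisfy the hypotheses of Kushner and Dupuis (1986).

**THEOREM 3.** *In Examples I and II, with $X_0=0$,*
$$\log E\tau_D=\frac{S_D}\varepsilon+\frac{\kappa+o(1)}{\sqrt\varepsilon},\qquad \kappa=\int_0^1\Big(1+\sqrt{1+\theta/20}\Big)^{-1/2}d\theta\approx0.705 .$$
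*For $T=1$ and the linear functional $F(\phi)=-Y(\phi(1))$, we have $\mathcal R_\varepsilon(F)\le-c\varepsilon^{-1/2}$.*

**THEOREM 4.** *In Example III, with $X_0=0$,*
$$\frac{S_D}\varepsilon-\frac C{\sqrt\varepsilon}\le\log E\tau_D\le\frac{S_D}\varepsilon-\frac c{\sqrt\varepsilon}.$$
*For $T=1$ and $F(\phi)=-Y(\phi(1))$, we have $\mathcal R_\varepsilon(F)\ge c\varepsilon^{-1/2}$.*

**Remarks.** Informally, the mechanism is this. The cheapest escape runs along the line $y=0$ in $\partial G$. Next to this line the boundary is a valley $h\approx z^2/(2r)$, which widens as $r$ grows. Noise in $z$ throws the iterates against the sides of the valley, and the projections produce a drift of order $\varepsilon/r$ along it. The action does not see this drift. It balances the linear terms at $r\asymp\sqrt\varepsilon$, and moves the effective threshold by an amount of that order. In Example III the corresponding drift helps the escape, while no deterministic control can reproduce it at a profit.

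Entropic drifts in channels are familiar in physics (Zwanzig, 1992). Effective potentials of order $1/r$ also appear for Robin Laplacians on cones (Bruneau, Pankrashkin and Popoff, 2018).

In all three examples the curvature of $\partial G$ is unbounded near the escape route. We do not claim that the order $\varepsilon^{-1/2}$ is attained for polyhedra or for $C^2$ boundaries.

## 4. Proofs of Theorems 1 and 2.

We compare the iterates with an admissible path, tilting the noise along their difference. This is an exponential form of the control with a guide of Krasovskii and Subbotin (1988), and is related to the doubling of variables of Crandall and Lions (1984). Inequality (4.1) is a discrete form of that of Tanaka (1979). Functions like $U_j$ below are used in pathwise proofs of maximal inequalities (Beiglböck and Siorpaes, 2015).

Both lemmas of this section remain valid, with the same constants, if time $0$ is replaced by any other fixed time.

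**LEMMA 1.** *Let $(\alpha_j,x_j)$, $0\le j<n$, be an adapted sequence in $\mathbb R^d\times G$ with $|\alpha_j|\le A$ and total variation at most $B$, where $A,B$ are deterministic. Then*
$$\Big|\log E_0\exp\sum_{j<n}[\alpha_j\cdot b(x_j,\xi_j)-H(\alpha_j,x_j)]\Big|\le C_A(1+B).$$

*Proof.* If we add $\chi_{j+1}(\alpha_j,x_j)-\chi_j(\alpha_j,x_j)$ to the $j$th summand, the expectation becomes $1$, by (A2). Summation by parts bounds the sum of the added terms by $C_A(1+B)$. ∎

From now on, $N=\lceil\varepsilon^{-1}\log^2\varepsilon\rceil$. For an admissible pair on $[0,n\varepsilon]$, let $\phi_j=\phi(j\varepsilon)$ and $Z_j=X_j-\phi_j$, and let $v_j$ be the average of $v$ over $[j\varepsilon,(j+1)\varepsilon]$. We use two settings.

* **(F)** Here $n=\lceil T/\varepsilon\rceil$ and $Z_0=0$. Put $k=K$ and $M_j=\max(\sqrt\varepsilon,|Z_0|,\dots,|Z_j|)$.
* **(E)** Here (A3) holds, and either $n=N$, or $n\le N$ and $Z_0=0$. Put $k=-\mu$ and $M_j=\max(\sqrt\varepsilon,|Z_j|)$.

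In both settings let $U_j=\frac12(M_j+|Z_j|^2/M_j)$. Note that $U_j\ge\max(|Z_j|,M_j/2)$.

**LEMMA 2.** *Fix $\Lambda>0$. In either setting the following hold.*

*(i) For any given $\phi(0)$ there is a random admissible pair with*
$$E_0\exp[(\mathrm{cost}+\Lambda U_n)/\varepsilon]\le e^{C/\sqrt\varepsilon}.$$

*(ii) Every deterministic admissible pair satisfies*
$$E_0\exp[-\Lambda U_n/\varepsilon]\ge e^{-\mathrm{cost}/\varepsilon-C/\sqrt\varepsilon}.$$

*Proof.* Write $X_{j+1}=X_j+\varepsilon b(X_j,\xi_j)-\zeta_j$, where $\zeta_j\in\mathcal N_G(X_{j+1})$ and $|\zeta_j|\le K\varepsilon$. Since $\zeta_j\cdot(X_{j+1}-\phi_j)\ge0$, we have $\zeta_j\cdot Z_j\ge-K^2\varepsilon^2$. In the same way, $(v-\dot\phi)\cdot Z_j\le K^2\varepsilon$ on the $j$th interval. Also $|Z_{j+1}-Z_j|\le2K\varepsilon$. Therefore
$$|Z_{j+1}|^2-|Z_j|^2\le2\varepsilon Z_j\cdot(b(\phi_j,\xi_j)-v_j)+2k\varepsilon|Z_j|^2+8K^2\varepsilon^2.\tag{4.1}$$

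The number $M_{j+1}$ minimizes $M+|Z_{j+1}|^2/M$ over a half line containing $M_j$. Hence
$$U_{j+1}\le\tfrac12(M_j+|Z_{j+1}|^2/M_j).$$
In both settings, $|U_{j+1}-U_j|\le C\varepsilon$ and $k|Z_j|^2/M_j\le kU_j+C\sqrt\varepsilon$. So (4.1) gives
$$(1-k\varepsilon)U_{j+1}\le U_j+\varepsilon M_j^{-1}Z_j\cdot(b(\phi_j,\xi_j)-v_j)+C\varepsilon^{3/2}.$$

Let $\Lambda_j=\Lambda(1-k\varepsilon)^{j-n}$ and $\alpha_j=\Lambda_jZ_j/M_j$. In both settings, $\Lambda_j\le C$, $\varepsilon\sum_j\Lambda_j\le C$, and $\Lambda_0U_0\le C\sqrt\varepsilon$. Multiplying by $\Lambda_j$ and summing yields
$$\Lambda U_n\le\varepsilon\sum_{j<n}\alpha_j\cdot(b(\phi_j,\xi_j)-v_j)+C\sqrt\varepsilon.\tag{4.2}$$
Since $|\alpha_{j+1}-\alpha_j|\le C\Lambda_j\sqrt\varepsilon$, the sequence $(\alpha_j,\phi_j)$ has total variation at most $C/\sqrt\varepsilon$.

For (i), define the pair on the $j$th interval by
$$v=H_\alpha(\alpha_j,\phi),\qquad \dot\phi\in v-\mathcal N_G(\phi).$$
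For a Lipschitz field this inclusion has a unique solution, which is continuous in the data (Brézis, 1973). Thus $(\alpha_j,\phi_j)$ is adapted. Since $L(v,\phi)=\alpha_j\cdot v-H(\alpha_j,\phi)$, the cost is $\varepsilon\sum_j[\alpha_j\cdot v_j-H(\alpha_j,\phi_j)]+O(\varepsilon)$. Add this to (4.2) and apply Lemma 1.

For (ii), the definition of $L$ shows that the cost is at least $\varepsilon\sum_j[-\alpha_j\cdot v_j-H(-\alpha_j,\phi_j)]-C\varepsilon$. Subtract (4.2) and apply Lemma 1 to $(-\alpha_j,\phi_j)$. ∎

**Proof of Theorem 1.** Use setting (F), with $\Lambda$ at least twice the Lipschitz constant of $F$. Then
$$|F(x^\varepsilon)-F(\phi)|\le\Lambda U_n+C\varepsilon.$$
Let $I=\inf(S_G+F)$. For the pair in (i), we have $-F(x^\varepsilon)\le-I+\mathrm{cost}+\Lambda U_n+C\varepsilon$, which gives the upper bound. For the lower bound, apply (ii) to a pair that is optimal to within $\varepsilon$, extended to $[0,n\varepsilon]$ at no cost by $v=\bar b(\phi)$. ∎

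We pass from probabilities to escape times as follows. Suppose that, for all $n$,
$$P\{d(X_n,G\setminus D)\le K\varepsilon\}\le P^+,\qquad P\{X_{n+N}\notin D\mid\mathcal F_n\}\ge P^-.$$
Then
$$\varepsilon/(4P^+)\le E\tau_D\le\varepsilon N/P^-.\tag{4.3}$$
For the left inequality, $\tau_D\ge\varepsilon$, so a union bound gives $P\{\tau_D\le t\}\le2tP^+/\varepsilon$. The right inequality follows by repeated trials.

**Proof of Theorem 2.** Use setting (E), with $\Lambda=3\lambda$. Apply (i) with $\phi(0)=\Theta$. By (A4),
$$S_D\le\mathrm{cost}+\Lambda U_n+\Lambda d(X_n,G\setminus D).$$
Hence
$$E_0\exp[-\Lambda d(X_n,G\setminus D)/\varepsilon]\le e^{-S_D/\varepsilon+C/\sqrt\varepsilon}.\tag{4.4}$$
This holds for $n\le N$ if $X_0=\Theta$, and for $n=N$ with any $X_0$. Conditioning on $\mathcal F_{n-N}$ extends it to $n>N$. Thus we may take $P^+=e^{-S_D/\varepsilon+C/\sqrt\varepsilon}$.

Next let $t=A\sqrt\varepsilon$. By (A4) there is an admissible pair that starts at $\Theta$, costs at most $S_D+2\lambda t$, and ends at a point $x^*$ with $d(x^*,D)\ge t$. Make its duration $N\varepsilon$, either by deleting an initial piece or by first waiting at $\Theta$. By (ii), for any $X_0$,
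$$E_0e^{-\Lambda|X_N-x^*|/\varepsilon}\ge e^{-(S_D+2\lambda t)/\varepsilon-C/\sqrt\varepsilon}.\tag{4.5}$$

If $X_N\in D$, the segment from $X_N$ to $x^*$ leaves $D$, so that $|X_N-x^*|\ge d(X_N,G\setminus D)+t$. By (4.4), this event contributes at most $e^{-(S_D+3\lambda t)/\varepsilon+C/\sqrt\varepsilon}$ to the expectation in (4.5). For large fixed $A$, this is less than half the right side of (4.5). So that half serves as $P^-$, and (4.3) completes the proof. ∎

## 5. Proofs of Theorems 3 and 4.

Now $X_0=0$. A prime denotes the value at the next step. For $(p,q)\in\Sigma$ write $\nu=(p,q,1)$, and call $\nu$ *active* at $y\in\mathcal K_\omega$ if $\nu\cdot y+\omega(\nu)=0$. The inward normals at a boundary point are the nonnegative multiples of its active vectors. We set $\omega=0$ in Example I. In all cases,
$$0\le\omega\le7,\qquad |\nu|^2\le9/4,\qquad |\nu\cdot w|\le5/2\quad\text{for }w\in[-1,1]^3.$$

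An active $(p,q)$ minimizes $pr+qz+\omega$ over $\Sigma$. Comparison with $(0,0)$ and with $(p,-q)$ gives
$$pr+qz\le0,\qquad qz\le0.\tag{5.1}$$
The first order conditions give
$$p>q^2/2\ \Rightarrow\ r+\omega_p\le0;\qquad\quad p<\tfrac12\ \Rightarrow\ r+\omega_p\ge0\ \text{ and }\ z=-q(r+\omega_p)-\omega_q.\tag{5.2}$$

**LEMMA 3.** *The constraint $|x|\le10$ is never active. Each $y_j$ lies in $\partial\mathcal K_\omega$ and has an active vector $\nu_j=(p_j,q_j,1)$, with $\nu_0=e_3$, such that*
$$y'=y+\varepsilon(-y/2-20e_3+\xi^y+\ell\nu').\tag{5.3}$$
*The multiplier $\ell=\ell_j$ satisfies*
$$6\le\ell\le23,\qquad -C\sqrt p\le\ell-(20-\xi^h)\le C\sqrt{p'}.\tag{5.4}$$

*Proof.* First run the algorithm on $\mathbb R\times\mathcal K_\omega$. The point $-20\varepsilon e_3$ projects to $0$, so $|y'|\le(1-\varepsilon/2)|y|+\sqrt3\,\varepsilon$. Thus $|y|\le4$, and then $|s|\le6$. So the ball plays no role.

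Suppose that $\nu$ is active at $y$, and let $\tilde y$ be the next point before projection. Then
$$\nu\cdot\tilde y+\omega(\nu)=-\varepsilon(20-\nu\cdot\xi^y-\omega(\nu)/2)\le-14\varepsilon.$$
So $\tilde y\notin\mathcal K_\omega$, and (5.3) holds with $\nu'$ active at $y'$. The inequalities $\nu\cdot y'+\omega(\nu)\ge0$ and $\nu'\cdot y+\omega(\nu')\ge0$ give, respectively,
$$\ell\,\nu\cdot\nu'\ge20-\nu\cdot\xi^y-\omega(\nu)/2,\qquad \ell|\nu'|^2\le20-\nu'\cdot\xi^y.$$
These imply (5.4).

In Example I we have $\mathcal K\subset\mathcal K_0$, so it remains to show that these iterates lie in $\mathcal K$. Assume inductively that $|z|\le r$. If $p'=1/2$, then (5.1), (5.3) and $\ell\ge6$ give $r'-|z'|\ge\varepsilon$. But when $r'>|z'|$, the minimizer over $\Sigma$ has $p'=z'^2/(2r'^2)<1/2$. Hence $p'<1/2$. Now (5.2) gives $y'=r'(1,-q',q'^2/2)$ with $r'\ge0$. Thus $y'\in\mathcal K$ and $|z'|\le r'$. ∎

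Define
$$\pi_j=\ell_jp_{j+1}+\tfrac12r_{j+1}\quad\text{in I and II},\qquad \pi_j=\tfrac12|r_{j+1}|-\ell_jp_{j+1}\quad\text{in III}.$$
For a given $n$, put
$$\theta_j=(1-\varepsilon)^{n-1-j},\qquad A_n=\varepsilon\sum_{j<n}\theta_j\xi_j^s,\qquad R_n=\sum_{j<n}\theta_j\pi_j.$$
By (5.3), $Y'=(1-\varepsilon)Y+\varepsilon(\xi^s-\pi)$, except that $r_j$ appears in place of $r_{j+1}$ in $\pi_j$. Summation by parts therefore gives
$$Y(X_n)=A_n-\varepsilon R_n+O(\varepsilon).\tag{5.5}$$
The variables $A_n$ and $R_n$ are independent.

In Examples I and II, (5.2) shows that
$$p<\tfrac12\ \Rightarrow\ r\ge-6p^5\ \text{ and }\ |z+qr|\le Cp^{5/2}.\tag{5.6}$$
Also $r\ge-2$, by (5.3). So in these two examples we always have
$$r\ge-4p,\qquad \pi\ge2p'+\tfrac12|r'|,\qquad |z'|\le C\pi.\tag{5.7}$$

Let
$$\Gamma(\theta)=\int_0^\theta t^{-1}\log\cosh t\,dt,\qquad S=c_0-\Gamma(1).$$
Then $\Gamma'(1)=c_0$ and $\Gamma''(1)>0$. Let $J$ be the Legendre transform of $\log\cosh$. It satisfies $w^2/2\le J(w)\le w^2$ on $[-1,1]$.

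**LEMMA 4.** *In all three examples,*
$$\min_{\phi(0)=0}[S_G(T,\phi)-Y(\phi(T))]=\Gamma(e^{-T})-\Gamma(1).\tag{5.8}$$
*Moreover $S_D=S$, and (A4) holds.*

*Proof.* An admissible pair of finite cost has $v=b(\phi,w)$ with $w\in[-1,1]^4$, and $L(v,\phi)=\sum_iJ(w^i)$. Inside the ball, $y\cdot\dot y\le-|y|^2/2+\sqrt3|y|$. So again $|y|\le4$ and $|s|\le6$, and the ball plays no role. Define $\pi(t)$ by $\dot Y=-Y+w^s-\pi$. We claim that
$$\int_0^Te^{t-T}\pi\,dt\ge-\int_0^T[J(w^r)+J(w^z)]\,dt.\tag{5.9}$$

In Example I, both $r$ and the $r$-component of any inward normal are nonnegative. Hence $\pi\ge0$.

In II and III, let $f(t)=\min_\nu[\nu\cdot y(t)+\omega(\nu)]$. For a.e. $t$, we have $\dot f=\nu\cdot\dot y$ for every minimizer $\nu$. This is at most $-14$ where $f>0$, so $f\equiv0$. Thus
$$\dot y=-y/2-20e_3+w^y+\ell\nu,\qquad \nu\cdot\dot y=0,$$
with $\nu$ active. It follows that $\ell|\nu|^2=20-\nu\cdot w^y-\omega/2$, and so $6\le\ell\le23$.

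In II, $r\ge-4p$ as in (5.7), and therefore $\pi=\ell p+r/2\ge0$.

In III, $\pi=|r|/2-\ell p$. By (5.2), either $p=q^2/2$ or $48p\le|r|$. In both cases $\pi\ge-\ell q^2/2$. Using (5.1),
$$\dot h=-p\dot r-q\dot z\le-pw^r-qw^z-\ell(p^2+q^2)\le\tfrac1{12}[(w^r)^2+(w^z)^2]-\ell q^2/2.$$
Since $h(0)=0\le h(T)$, integration proves (5.9).

Now use $e^{t-T}w^s\le J(w^s)+\log\cosh e^{t-T}$. Together with (5.9), this shows that the left side of (5.8) is at least the right side. Equality holds for $y\equiv0$, $w^y=0$, $w^s=\tanh e^{t-T}$.

In particular, $V\ge Y-\Gamma(1)$. On the other hand, let $T\to\infty$ in the controls $w^s=\tanh(\theta e^{t-T})$, $w^y=0$. They reach every point $(s,0)$ with $0\le s<\Gamma'(\theta)$, at a cost of at most $\theta\Gamma'(\theta)-\Gamma(\theta)$. Hence $V(c_0+t,0)\le S+Ct$ for small $t\ge0$. These two bounds on $V$ give $S_D=S$ and (A4). ∎

Since $\theta_j-\theta_{j-1}=\varepsilon\theta_j$, a Riemann sum gives, for bounded $a>0$,
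$$\log Ee^{aA_n/\varepsilon}=\varepsilon^{-1}[\Gamma(a)-\Gamma(a\theta_0)]+O(1).\tag{5.10}$$

**LEMMA 5.** *If $|t|\le2\varepsilon^{1/3}$, then*
$$P\{A_N\ge c_0+t\}\ge\exp[-(S+t)/\varepsilon-C\varepsilon^{-1/3}].$$

*Proof.* Tilt the law by $e^{aA_N/\varepsilon}$. The tilted mean of $A_N$ is $c_0+O(\varepsilon)$ at $a=1$, and its derivative in $a$ is at least $c$ nearby. So it equals $c_0+t$ for some $a=1+O(\varepsilon^{1/3})$.

Under this tilt, $A_N/\varepsilon$ is a sum of bounded independent variables, with variance of order $1/\varepsilon$. By the Berry–Esseen theorem, $(A_N-c_0-t)/\varepsilon$ lies in $[0,\varepsilon^{-1/3}]$ with probability at least $c\varepsilon^{1/6}$. Undo the tilt, using (5.10) and $a(c_0+t)-\Gamma(a)=S+t+O(\varepsilon^{2/3})$. ∎

Let $\gamma(\theta)\in[0,\theta/2]$ solve $\gamma^2=20(\theta-2\gamma)$, and put
$$\rho^*(\theta)=\sqrt{\gamma(\theta)/\theta}=\big(1+\sqrt{1+\theta/20}\big)^{-1/2},\qquad m=\lfloor1/\varepsilon\rfloor.$$
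The next two lemmas contain the effect of the boundary.

**LEMMA 6.** *In Examples I and II the following hold.*

*(a) For fixed $\bar\theta\in(0,1)$, uniformly over all $n$ with $\theta_0\le\bar\theta$,*
$$\sqrt\varepsilon\log Ee^{-R_n}\le-\int_{\bar\theta}^1\rho^*(\theta)\,d\theta+o(1).$$

*(b) $\sqrt\varepsilon\log Ee^{-R_N}\ge-\kappa-o(1)$.*

**LEMMA 7.** *In Example III, uniformly for $m\le n\le N$,*
$$P\{R_n\le-c\varepsilon^{-1/2}\}\ge\exp[-o(\varepsilon^{-1/2})].$$

**Proof of Theorems 3 and 4.** By (5.5), (5.8) and (5.10),
$$\mathcal R_\varepsilon(F)=\log Ee^{-R_m}+O(1).$$
The assertions about $F$ follow from Lemma 6(a) with $\bar\theta=1/2$, and from Lemma 7.

We turn to the escape times. By (A3), one step of (1.1) contracts distances by a factor of at most $1-c\varepsilon$. Two runs with the same noise are therefore within $\varepsilon/2$ after $N$ steps. So in (4.3) we may take $P^-=P\{Y(X_N)\ge c_0+\varepsilon\}$, computed from $X_0=0$.

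In Examples I and II, Chebyshev's inequality, (5.5) and (5.10) give
$$P\{Y(X_n)\ge c_0-C\varepsilon\}\le C'e^{-S/\varepsilon}e^{-\Gamma(\theta_0)/\varepsilon}Ee^{-R_n}.$$
If $\theta_0>\bar\theta$, use $R_n\ge0$ and $\Gamma(\theta_0)\ge\Gamma(\bar\theta)>0$. Otherwise use Lemma 6(a). Since $\bar\theta$ is arbitrary, we may take
$$P^+=\exp[-S/\varepsilon-(\kappa-o(1))/\sqrt\varepsilon].$$
In the other direction, condition on $R_N$ and apply Lemma 5 and then Lemma 6(b):
$$P^-\ge e^{-S/\varepsilon-C\varepsilon^{-1/3}}E[e^{-R_N};R_N\le\varepsilon^{-2/3}]\ge\exp[-S/\varepsilon-(\kappa+o(1))/\sqrt\varepsilon].$$
Theorem 3 now follows from (4.3).

In Example III, Lemmas 5 and 7 give
$$P^-\ge P\{R_N\le-c\varepsilon^{-1/2}\}\,P\{A_N\ge c_0-c\sqrt\varepsilon/2\}\ge e^{-S/\varepsilon+c'/\sqrt\varepsilon}.$$
This proves the upper bound in Theorem 4. The lower bound is Theorem 2. ∎

## 6. Proof of Lemma 6.

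Set $\delta=\varepsilon^{1/4}$, $\rho=r/\delta^2$ and $u=z/\delta^3$. By (5.3),
$$u'-u=\delta(\xi^z+\ell q'-z/2),\qquad \rho'-\rho=\delta^2(\xi^r+\ell p'-r/2).\tag{6.1}$$

**Part (a).** Fix $\eta\in(0,\bar\theta/2)$. Fix a smooth function $\vartheta$, compactly supported in $(\bar\theta,1)$, with $0\le\vartheta(\theta)\le\theta-2\eta$ on $[\bar\theta,1]$. Constants may depend on $\eta$ and $\vartheta$. At step $j$, write $\vartheta=\vartheta(\theta_j)$ and $\gamma=\gamma(\vartheta)$. Define
$$\tilde\rho=\eta+\eta\log(1+e^{\rho/\eta}),\qquad W=\gamma\tilde\rho\,\eta^{-2}\log\cosh(\eta u/\tilde\rho),\qquad \beta=\eta^{-1}\tanh(\eta u/\tilde\rho).$$
Then $\max(\eta,\rho_+)\le\tilde\rho\le\rho_++2\eta$, and
$$W_u=\gamma\beta,\qquad W_{uu}=\gamma(1-\eta^2\beta^2)/\tilde\rho.$$
All derivatives of $W$ in $(\rho,u)$ of orders one to three are bounded.

Let $\mathcal E_j$ stand for any term bounded in absolute value by $C\delta(\pi_{j-1}+\pi_j)+C\delta^3$, where $\pi_{-1}=0$. The change of $\gamma$ in one step alters $W$ by at most $C\varepsilon|u'|=C\delta|z'|$. Also $\delta^2\sqrt p\le\delta p+\delta^3$. Taylor's formula, (6.1) and (5.7) therefore give
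$$W'-W=\delta\gamma\beta(\xi^z+\ell q')+\delta^2W_\rho\xi^r+\tfrac12\delta^2W_{uu}+\mathcal E_j.\tag{6.2}$$

We need two inequalities. The first is
$$\tfrac12\delta^2\beta^2\le p'+C\delta^3.\tag{6.3}$$
This is trivial if $p'\ge\delta^2/(2\eta^2)$. Otherwise (5.6) gives $|u'|\le|q'|\rho'_+/\delta+C\delta^2$. Hence $|\beta|\le|u|/\tilde\rho\le|q'|/\delta+C\delta$, and (6.3) follows from $q'^2\le2p'$.

The second is
$$(\vartheta-\gamma)\ell p'+\tfrac12\vartheta r'\ge\tfrac12\delta^2[(\vartheta-\gamma)\ell\beta^2+\vartheta\rho_+]-C\delta^3.\tag{6.4}$$
If $p'\le\delta$, this follows from (6.3) and $r'\ge-6\delta^5$. If $p'>\delta$, use $\gamma\le\vartheta/2$, $\ell\ge6$ and $r'\ge-4p'$. They show that the left side is at least $\vartheta(\delta+r'_+/2)$, which suffices because $\beta$ is bounded.

We now combine (6.2) and (6.4) with the following four bounds:
$$\delta\beta q'\ge-p'-\tfrac12\delta^2\beta^2,\qquad (\vartheta-2\gamma)\ell\ge\gamma^2(1-\xi^h/20)-C\sqrt p,$$
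$$\tfrac12\delta^2W_{uu}\ge\frac{\delta^2\gamma}{2\tilde\rho}-\eta\pi_j-C\delta^3,\qquad \frac\gamma{\tilde\rho}+\vartheta\rho_+\ge2\sqrt{\gamma\vartheta}-2\eta.$$
The second of these uses (5.4) and the equation for $\gamma$. The third uses (6.3) and (5.7). The result is
$$(\vartheta+\eta)\pi_j+W'-W\ge\delta^2(\sqrt{\gamma\vartheta}-\eta)+\Xi_j+\mathcal E_j,\tag{6.5}$$
where
$$\Xi_j=\delta\gamma\beta\xi^z+\tfrac12\delta^2\gamma^2\beta^2(1-\xi^h/20)+\delta^2W_\rho\xi^r.$$
Since $\cosh x\le e^{x^2/2}$, we have $E_je^{-\Xi_j}\le e^{C\delta^4}$.

Sum (6.5) over the $O(1/\varepsilon)$ indices with $\bar\theta\le\theta_j<1$. The function $W$ vanishes at both ends. The $\pi_j$ are bounded and nonnegative, and $\vartheta+\eta+C\delta\le\theta_j$. Thus
$$R_n\ge\sum\delta^2(\sqrt{\gamma\vartheta}-\eta)+\sum\Xi_j-C/\delta.$$
Taking exponential moments gives
$$\sqrt\varepsilon\log Ee^{-R_n}\le-\int_{\bar\theta}^1\Big(\sqrt{\vartheta(\theta)\gamma(\vartheta(\theta))}-\eta\Big)\frac{d\theta}\theta+o(1).$$
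Let $\eta\to0$ and $\vartheta(\theta)\to\theta$. This proves (a).

**Part (b).** Now $n=N$. At step $j$, write $\gamma=\gamma(\theta_j)$ and $\rho^*=\rho^*(\theta_j)\in[0.7,0.71]$. We first bring $\rho$ to the level $\rho^*$, and then hold it there.

*Reaching the level.* Let $\sigma$ be the first $j$ with $\rho_j\ge\rho^*(\theta_j)$. Let $f(u)=\cos u$ for $|u|\le\pi/2$, and $f(u)=0$ otherwise. Before time $\sigma$, (5.1) and (6.1) give
$$|u'|\le|(1-\varepsilon/2)u+\delta\xi^z|,\qquad \rho'\ge\rho+\delta^2\xi^r-\delta^4.$$
Since $\cos\delta\,\cosh(2\delta)\,e^{-2\delta^3}\ge e^{\delta^2}$, the process $f(u_j)\exp(2\rho_j/\delta-j\delta^2)$ is a submartingale up to $\sigma$. Stopping it at $\sigma\wedge m$ yields
$$P\{\sigma\le m,\ |u_\sigma|\le2\}\ge e^{-2/\delta}-e^{-m\delta^2}=\exp[-o(\varepsilon^{-1/2})].\tag{6.6}$$
The first $m$ terms of $R_N$ contribute $o(1)$, because their weights are smaller than every power of $\varepsilon$. From here on we condition on $\mathcal F_\sigma$ and work on the event in (6.6).

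*Holding the level.* Let $\sigma_1$ be the first time after $\sigma$ at which one of the bounds
$$|u|\le\delta^{-1/8},\qquad |\rho-\rho^*|\le\delta^{1/2}$$
fails. Write $\bar u=u/\rho^*$. Define a law $Q$ under which, for $\sigma\le j<\sigma_1\wedge N$, the signs remain conditionally independent but
$$E^Q_j\xi^z=-\delta\gamma\bar u,\qquad E^Q_j\xi^r=-\delta^{5/4}\operatorname{sign}(\rho-\rho^*).$$
All other signs remain symmetric.

At these steps, (5.1) gives $p\le2z^2/r^2=O(\delta^{7/4})$, and likewise for $p'$. Then (5.2), (5.4) and (5.6) give
$$q'=-\delta\bar u+O(\delta^{11/8}),\qquad p'=q'^2/2,\qquad \ell=20-\xi^h+O(\delta^{7/8}).$$
Put $\hat\rho=\delta^{-3/4}(\rho-\rho^*)$. By (6.1),
$$E^Q_j(u'-u)=-\delta^2(20+\gamma)\bar u+O(\delta^{19/8}),\qquad (u'-u)^2=\delta^2+O(\delta^{23/8}),$$
$$E^Q_j(\hat\rho'-\hat\rho)=-\delta^{5/2}(\operatorname{sign}\hat\rho+o(1)),\qquad (\hat\rho'-\hat\rho)^2=\delta^{5/2}(1+o(1)).$$
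By Taylor's formula, the conditional mean increment of $\cosh u+\cosh\hat\rho$ is at most $C$. Hence
$$Q\{\sigma_1\le N\}\le CN\exp(-\delta^{-1/8}),\tag{6.7}$$
which is smaller than every power of $\varepsilon$.

Let $l_j$ be the logarithm of the likelihood ratio $dQ/dP$ at step $j$, and now let $W=\gamma u^2/(2\rho^*)$. Up to errors $O(\delta^{9/4})$,
$$E^Q_j\pi_j=\tfrac12\delta^2(20\bar u^2+\rho^*),\qquad E^Q_jl_j=\tfrac12\delta^2\gamma^2\bar u^2,$$
$$E^Q_j(W'-W)=\delta^2\Big[\frac\gamma{2\rho^*}-\gamma(20+\gamma)\bar u^2\Big].$$
In the combination $\theta_j\pi_j+l_j+W'-W$, the terms in $\bar u^2$ cancel by the equation for $\gamma$. What remains is
$$E^Q_j[\theta_j\pi_j+l_j+W'-W]=\delta^2\theta_j\rho^*(\theta_j)+O(\delta^{9/4}).$$

Let $\Phi=\sum(\theta_j\pi_j+l_j)$, summed over $\sigma\le j<\sigma_1\wedge N$. We have $W\ge0$, $W_\sigma\le C$, and $N\delta^{9/4}=o(\varepsilon^{-1/2})$. Therefore
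$$E^Q\Phi\le(\kappa+o(1))\varepsilon^{-1/2}.$$
Also $|\Phi|\le CN$. Jensen's inequality on the event $\{\sigma_1>N\}$, together with (6.7), gives
$$E\exp\Big[-\sum_{\sigma\le j<N}\theta_j\pi_j\Big]\ge E^Q[e^{-\Phi};\sigma_1>N]\ge\exp[-E^Q\Phi-o(1)].$$
Combining this with (6.6) proves (b). ∎

## 7. Proof of Lemma 7.

We show that $r$ can be kept small at little cost, while the noise in $z$ prevents $p+|r|$ from being small.

*Keeping $r$ small.* Let $a=\varepsilon^{1/3}$ and $\zeta=(r,z)/a^2$. By (5.1) and (5.3),
$$|\zeta'|\le|(1-\varepsilon/2)\zeta+a(\xi^r,\xi^z)|.$$
Using $\log\cosh x\ge a|x|-J(a)\ge a|x|-a^2$, we obtain
$$E_je^{-|\zeta'|^2/2}\ge e^{-|\zeta|^2/2-a^2}\cosh\big((1-\varepsilon/2)r/a\big)\ge e^{-|\zeta|^2/2+|r|/2-2a^2}.$$
Iteration from $\zeta_0=0$ gives $E\exp(-\frac12\sum_{j<n}|r_j|)\ge e^{-2a^2n}$. Since $a^2n\to\infty$, it follows that
$$P\Big\{\sum_{j<n}|r_j|\le5a^2n\Big\}\ge\tfrac12e^{-2a^2n}.\tag{7.1}$$
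Here $a^2n\le a^2N=o(\varepsilon^{-1/2})$.

*The forced projections.* Keep $\delta=\varepsilon^{1/4}$ and $u=z/\delta^3$, and let $\psi=p+|r|$. We have $|z|\le C\psi^{3/2}$. This follows from (5.2) if $p<1/2$, and from the boundedness of $z$ if $p=1/2$. Since $\cos u\ge1-2|u|^{2/3}$, we get
$$\delta^2\cos u\ge\delta^2-C\psi.$$
Taylor's formula and (6.1) now give
$$\begin{aligned}\cos u-\cos u'&\ge\delta\xi^z\sin u+\tfrac12\delta^2\cos u-C\delta(\sqrt\psi+\sqrt{\psi'})-C\delta^3\\&\ge\delta\xi^z\sin u+\tfrac14\delta^2-C(\psi+\psi').\end{aligned}$$

Sum over $n-m\le j<n$. By the Azuma–Hoeffding inequality, $\sum\delta\xi^z_j\sin u_j\ge-m\delta^2/8$ outside an event of probability at most $e^{-m\delta^2/128}$. Thus
$$P\Big\{\sum_{j=n-m}^n\psi_j<c\varepsilon^{-1/2}\Big\}\le e^{-c/\sqrt\varepsilon}.\tag{7.2}$$

By (7.1) and (7.2), with probability at least $\exp[-o(\varepsilon^{-1/2})]$ we have both
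$$\sum_{j\le n}|r_j|=o(\varepsilon^{-1/2})\qquad\text{and}\qquad\sum_{j=n-m}^{n-1}p_{j+1}\ge\tfrac c2\varepsilon^{-1/2}.$$
On the last $m$ steps $\theta_j\ge1/4$, and always $\ell_j\ge6$. Hence $R_n\le-c'\varepsilon^{-1/2}$ on this event. ∎
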